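\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\pin{p_{in}}
\def\pout{p_{out}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\R{\mathcal{R}}
\def\Rlin{\mathcal{R}^{\mathrm{lin}}}
\def\Rwalk{\mathcal{R}^{\mathrm{walk}}}

\title{Dependent Block Models, the Heat Kernel, and PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized PageRank and the heat kernel both rank the nodes of a network by weighting the landing probabilities of a random walk started from a seed set. The stochastic block model is known to single out the weights of PageRank. We ask what happens if its blocks are kept but its edges are no longer independent, and find that the dependence decides which weights are best. In a translation-invariant model with the same edge probabilities, the heat kernel score from one seed is \emph{exactly} an increasing affine function of the posterior probability of belonging to the seed's block. With two blocks and logarithmic degree it recovers that block everywhere above the information-theoretic limit, where PageRank with any damping in $(0,1)$ is asymptotically no better than chance. We then study regular two-block models whose edges come in layers that may commute, for large graphs with a small density of seeds. Below the resolution limit of local linear scores, landing probabilities match the best such score in exactly two cases. Either no two layers commute, and the weights are those of PageRank (with damping possibly above $1$), or all layers commute, and the weights are those of the heat kernel. For large degree, weak communities and a quasirandom pattern of commuting layers, we derive optimal weights that interpolate between the two, and we locate their resolution limit.
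\end{abstract}

\section{Introduction}

In \emph{seed set expansion} we know a few members of a community in a graph and wish to rank the other nodes so that the remaining members come first. The standard methods start a random walk at the seeds, record the probability $r_k^v$ that it is at node $v$ after $k$ steps, and sort the nodes by a score $\sum_k w_k r_k^v$. Two choices of weights dominate practice. Personalized PageRank \cite{page} takes $w_k=\alpha^k$, and the heat kernel \cite{chung,kloster} takes $w_k=e^{-t}t^k/k!$.

Kloumann, Ugander and Kleinberg \cite{kuk} gave the first of these a statistical explanation. In a dense stochastic block model with identical blocks, the vector joining the two class centroids in the space of landing probabilities is asymptotically the PageRank weight vector. They improved on it with Fisher's discriminant, and they asked whether some other graph model makes the heat kernel optimal. Later work has studied the concentration of these scores, corrected for degrees, and proposed new weights \cite{akl,czr,lcm}, in models with independent edges. The heat kernel is also known to solve a regularized eigenvector problem \cite{mo}. We know of no earlier block model in which it has been shown to be the optimal ranking.

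A stochastic block model makes two assumptions: the probability of an edge depends only on the blocks of its endpoints, and different edges are independent. Which of them is responsible for PageRank? If we keep the first and give up the second, what takes its place?

The dependence that we study is the kind that closes squares. Suppose that following a tie of one type and then a tie of another leads to the same node as following them in the opposite order. The two walks then carry a single piece of evidence about their endpoint, and the landing probabilities count it twice. If all types commute, a typical piece of evidence at distance $k$ is counted $k!$ times. The factorial in the heat kernel removes this repetition.

Our first result makes this exact. We describe a block model in which parallel edges appear together, and show that the heat kernel score determines the posterior probability of membership, at every size and density. It is therefore optimal among all rankings, whether or not they use random walks. The centroid argument still recommends PageRank in this model, but at logarithmic degree PageRank performs at chance where the heat kernel makes no errors.

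We then introduce a family of models in which any pattern of commuting edge types is allowed, and compare landing probabilities with all local scores that are linear in the seed set. When seeds are sparse and the signal is below the resolution limit, landing probabilities lose nothing for exactly two patterns, and these give PageRank and the heat kernel. Between them, when a quasirandom fraction $q$ of the pairs commute and the degree is large, Fisher's weights come from an explicit product of PageRank operators. The Kesten--Stigum condition $d\lambda^2>1$ is then replaced, for landing probabilities, by $(1-q)d\lambda^2>1$. Here $d$ is the degree and $\lambda=(\pin-\pout)/(\pin+\pout)$.

The tools come from other fields. Random Cayley graphs over $\F_2$ correspond to random linear codes \cite{ar}. Under this correspondence our posterior formula is a form of the Fourier identity behind Hartmann--Rudolph decoding \cite{hr}, and its threshold is the channel capacity \cite{elias}. That a kernel decaying geometrically with distance is a heat kernel on the hypercube \cite{kl} and a resolvent on a tree (see \cite{skz}) is well known. Our layered models plant a community in a permutation version of the tensor construction in \cite{cc}. Their unplanted spectra obey the $q$-Gaussian central limit theorem \cite{bs,speicher,mlot}, and the function that emerges as the optimal filter appears in the $q$-exponential families of Bryc and Ismail \cite{bi}.

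\section{Discriminant Functions for Dependent Block Models}

All our graphs are undirected and $d$-regular, with multiple edges allowed. We write $A$ for the adjacency matrix and $P=A/d$, so that the landing probabilities from a seed set $S$ are $r_k=P^k1_S/|S|$. We include the step $k=0$, which affects only the scores of the seeds.

\subsection{The Heat Kernel and the Translation Block Model}

Let $C$ be a prime, let $m\ge2$, and take the $n=C^m$ points of $\F_C^m$ as nodes. Choose a hyperplane $U$ through the origin uniformly at random. The $C$ blocks are the cosets of $U$. Fix $0<\pout<\pin<1$ and declare each line through the origin \emph{open}, independently, with probability $\pin$ if it lies in $U$ and $\pout$ otherwise. Join $u$ and $v$ when $u-v$ spans an open line. We call this the \emph{translation block model}.

Exactly as in the stochastic block model, two nodes are joined with probability $\pin$ if they share a block and $\pout$ if they do not. Given the blocks, edges in different directions are independent. The difference is that parallel edges are present or absent together.

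\begin{proposition}\label{p:post}
Let $G$ be drawn from the translation block model and have degree $d\ge1$. Let $h(v)=\sum_{k\ge0}e^{-t}\frac{t^k}{k!}r_k^v$ be the heat kernel score from a single seed $s$, with
\[
t=\frac{\beta d}{C},\qquad \beta=\ln\frac{\pin(1-\pout)}{\pout(1-\pin)}.
\]
Then $h(s)>1/n$, and for every node $v$,
\[
\Pr(v\text{ is in the block of }s\mid G)=\frac1C+\frac{C-1}{C}\cdot\frac{h(v)-1/n}{h(s)-1/n}.
\]
\end{proposition}

\begin{proof}
We may take $s=0$. Let $\ell$ be the number of open lines and $\ell_U$ the number lying in a hyperplane $U$. All hyperplanes contain equally many lines, so the posterior probability of $U$ is proportional to $e^{\beta\ell_U}$.

The characters of $\F_C^m$ form an eigenbasis of $A$. If a nontrivial character $\chi$ has kernel $U$, its sum over the nonzero points of a line is $C-1$ when the line lies in $U$ and $-1$ otherwise. Its eigenvalue is therefore $C\ell_U-\ell$. The $C-1$ characters with kernel $U$ add up to $C1_U-1$. Expanding $h=e^{-t}e^{\beta A/C}1_{\{0\}}$ in characters, of which the trivial one contributes $1/n$, gives
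\[
h(v)-\frac1n=\frac{e^{-t-\beta\ell/C}}{n}\sum_U e^{\beta\ell_U}\big(C1_U(v)-1\big).
\]
Dividing by the same expression at $v=0$ completes the proof.
\end{proof}

For every $j$, the $j$ nodes with the highest heat kernel scores thus have the largest possible expected recall. The score can be computed without knowing the coordinates of the nodes, and it remains optimal against rules that do know them.

The centroids give a different recommendation. The function $C1_U-1$ is an eigenvector of $P$, with some eigenvalue $\hat\lambda$, so the mean $k$-step landing probabilities inside and outside the seed's block differ by exactly $(C/n)\hat\lambda^k$. The geometric discriminant of \cite{kuk} is still PageRank. Proposition~\ref{p:cap} will show how costly that choice can be.

\subsection*{Layered block models}

To pass between independent and commuting edges we use a second family of models. A node is now a list $v\in[N]^m$ of $m$ attributes, with $N$ even. The \emph{sign} of a tuple of attributes is $-1$ raised to their sum, and the sign $\sigma(v)$ of the whole list gives the block of $v$.

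There are $d$ \emph{layers}, and layer $i$ has a nonempty set of attributes $I_i\subseteq[m]$. Fix $0<\lambda<1$. Independently for each $i$, choose a perfect matching of $[N]^{I_i}$, uniformly among those in which a prescribed fraction $(1-\lambda)/2+o(1)$ of the pairs have opposite signs. Let $T_iv$ be the node obtained by replacing the attributes of $v$ in $I_i$ by their partner, and join each $v$ to $T_1v,\dots,T_dv$.

If the nodes are renamed at random within each block, the expected number of edges between two nodes depends only on whether they share a block, and $(\pin-\pout)/(\pin+\pout)\to\lambda$ as $N\to\infty$. When every $I_i$ is all of $[m]$, the graph is a union of $d$ independent matchings, a regular version of the stochastic block model. When $I_i$ and $I_j$ are disjoint, $T_i$ and $T_j$ commute. We then say that the two layers \emph{commute}, and otherwise that they \emph{overlap}. Any pattern can be arranged, by giving each layer an attribute of its own and each overlapping pair a further attribute to share.

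Let $\Gamma$ be the right-angled Coxeter group with generators $g_1,\dots,g_d$ and relations $g_i^2=1$, together with $g_ig_j=g_jg_i$ for commuting layers. It acts on the nodes by maps $T_g$. Write $|g|$ for the length of a shortest word for $g$. We use Tits' description of such words \cite[Ch.~3]{davis}. A word is shortest if and only if any two occurrences of a letter are separated by a letter that does not commute with it, and two shortest words for one element differ by swaps of adjacent commuting letters.

\begin{lemma}[Local structure]\label{l:local}
Fix the layers, $\lambda$ and $g\in\Gamma\setminus\{1\}$, and let $v$ be a uniformly random node. As $N\to\infty$,
\[
\Pr(T_gv=v)\to0,\qquad \E[\sigma(v)\sigma(T_gv)]\to\lambda^{|g|}.
\]
\end{lemma}

The lemma is proved in Appendix~A. From now on the limit $N\to\infty$ is always taken first.

\subsection*{Linear discriminant functions}

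Let each node with $\sigma(v)=1$ be a seed independently with probability $\epsilon\in(0,1)$. A \emph{local linear score} has the form
\[
F(v)=\sum_{g}f(g)\,1_S(T_gv)
\]
for a finitely supported nonzero function $f$ on $\Gamma$. We regard $f$ as an element of the group algebra, and write $A=\sum_ig_i$ and $P=A/d$ there as well. Up to scale, the weighted sums of landing probabilities are the scores for which $f$ is a polynomial in $A$.

We judge a score by its squared correlation $\R(f)$ with $\sigma(v)$, over the random graph, seeds and node, as $N\to\infty$. This is Fisher's criterion. If features have class centroids $a,b$ and pooled covariance $\Sigma$, their total covariance is $\Sigma+\frac14(a-b)(a-b)^T$, and the correlation is maximized by the weights $\Sigma^{-1}(a-b)$ used in \cite{kuk}.

Put $\phi(g)=\lambda^{|g|}$, $f^*(g)=f(g^{-1})$ and $\kappa=\epsilon/(2-2\epsilon)$. We have $1_S=\frac\epsilon2(1+\sigma)+\xi$, where the entries of $\xi$ are independent and centered, with average variance $\epsilon(1-\epsilon)/2$. By Lemma~\ref{l:local}, the covariance of $F$ and $\sigma$ tends to $\frac\epsilon2\langle f,\phi\rangle$, and the variance of $F$ tends to $\frac{\epsilon^2}4\langle ff^*,\phi\rangle+\frac{\epsilon(1-\epsilon)}2\|f\|^2$. Inner products and norms are those of $\ell^2(\Gamma)$. Hence
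\begin{equation}\label{e:R}
\R(f)=\frac{\kappa\langle f,\phi\rangle^2}{\|f\|^2+\kappa\langle ff^*,\phi\rangle},
\end{equation}
where $\langle ff^*,\phi\rangle\ge0$ because it is a limit of second moments. Let $\Rlin_K$ be the supremum of $\R(f)$ over $f$ supported on $|g|\le K$, and let $\Rwalk_K$ be the supremum over polynomials in $A$ of degree at most $K$. We write $K=\infty$ for the supremum over all $K$.

\subsection{PageRank and the Heat Kernel: The Two Extremes}

We can now say when landing probabilities are the right features. The summability assumption below places the model under its resolution limit, which we compute in Proposition~\ref{p:shearer}.

\begin{proposition}\label{p:two}
Consider a layered block model with $d\ge2$ and $\sum_g\lambda^{2|g|}<\infty$. Then $\Rwalk_\infty/\Rlin_\infty\to1$ as $\epsilon\to0$ if and only if one of the following holds.

(a) No two layers commute. The optimal weights are then $w_k=\alpha^k$, with $\alpha=\dfrac{d\lambda}{1+(d-1)\lambda^2}$.

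(b) All layers commute. The optimal weights are then $w_k=t^k/k!$, with $t=\dfrac d2\ln\dfrac{1+\lambda}{1-\lambda}$.

\noindent Here optimal means that $\R(\sum_{k\le K}w_kP^k)/\Rlin_\infty\to1$ as $\epsilon\to0$ and then $K\to\infty$.
\end{proposition}

\begin{proof}
Let $\mathcal W$ be the closure in $\ell^2(\Gamma)$ of the polynomials in $A$, and let $\Pi$ be the projection onto it. By \eqref{e:R}, $\R(f)/\kappa$ increases to $\langle f,\phi\rangle^2/\|f\|^2$ as $\kappa$ decreases to $0$. Thus $\Rlin_\infty/\kappa\to\|\phi\|^2$ and $\Rwalk_\infty/\kappa\to\|\Pi\phi\|^2$. We must decide when $\phi\in\mathcal W$, and expand it in powers of $P$ when it is.

If no two layers commute, the Cayley graph of $\Gamma$ is a tree, and evaluating at each element gives
\begin{equation}\label{e:tree}
\big(1+(d-1)\lambda^2-\lambda A\big)\phi=(1-\lambda^2)\,1_{\{1\}}.
\end{equation}
The spectral measure of $A$ at the identity has a positive density on $(-2\sqrt{d-1},2\sqrt{d-1})$, and $A$ has norm $2\sqrt{d-1}$ \cite{kesten}. Summability means that $(d-1)\lambda^2<1$, so $1+(d-1)\lambda^2>2\lambda\sqrt{d-1}$. The Neumann series for \eqref{e:tree} therefore converges, and $\phi$ is a multiple of $\sum_k\alpha^kP^k$. If all layers commute, then $\phi=\prod_i(1+\lambda g_i)$. This is a multiple of $e^{tP}$, since $e^{\tau g_i}=\cosh\tau+g_i\sinh\tau$ and $\tanh(t/d)=\lambda$.

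Conversely, suppose $\phi\in\mathcal W$. Then $A\phi=\phi A$ by continuity. Assume that two layers $i,j$ commute and that both overlap a layer $k$. The element $g=g_ig_jg_k$ is shortened by two generators on the left and by only one on the right, so
\[
(A\phi)(g)-(\phi A)(g)=\lambda^2-\lambda^4\ne0.
\]
This contradiction shows that overlapping is an equivalence relation. Let its classes have sizes $d_1\ge d_2\ge\cdots$, and let $A_c$ be the sum of the generators in class $c$.

Now $\Gamma$ is a direct product, and the joint spectral measure of the $A_c$ at the identity is the law of independent variables $x_c$. The variable $x_c$ has a positive density on $(-2,2)$ if $d_c\ge2$, and is uniform on $\pm1$ if $d_c=1$. Apply \eqref{e:tree} in each factor, noting that it also holds for one generator. In the spectral representation, $\phi$ becomes a multiple of
\[
\prod_c(b_c-\lambda x_c)^{-1},\qquad b_c=1+(d_c-1)\lambda^2,
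\]
and all the factors are positive. Since $\phi\in\mathcal W$, this product is almost surely a function of $\sum_cx_c$.

If neither (a) nor (b) holds, there are at least two classes and $d_1\ge2$. By Fubini's theorem we can fix $x_3,x_4,\dots$ and two values $y\ne y'$ of $x_2$ in $[-1,1]$ so that
\[
(b_1-\lambda(z-y))(b_2-\lambda y)=(b_1-\lambda(z-y'))(b_2-\lambda y')
\]
for almost every $z\in(-1,1)$. The two sides have different slopes in $z$, which is impossible.
\end{proof}

The time $t$ in (b) agrees with that of Proposition~\ref{p:post} for two blocks and small edge probabilities. The damping $\alpha$ in (a) is below $1$ exactly when $\lambda<1/(d-1)$. For larger $\lambda$ the weights keep their geometric form but must be truncated before they are applied to a finite graph. The operator in \eqref{e:tree} is a multiple of the Bethe Hessian \cite{skz}, so case (a) is linearized belief propagation.

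\subsection{PageRank and the Heat Kernel: Intermediate Cases}

For other patterns we can still ask for the best weights, and they have a closed form when the degree is large. Consider a sequence of patterns with $d\to\infty$. Call it \emph{quasirandom with density} $q\in[0,1]$ if, for every fixed simple graph with $e$ edges, a fraction $q^e+o(1)$ of the assignments of distinct layers to its vertices put commuting layers at the ends of every edge. Letting each pair commute independently with probability $q$ gives such a sequence almost surely. In the graph, $q$ is the limiting fraction of two-edge paths that lie on a four-cycle.

Write $[k]=1+q+\dots+q^{k-1}$ and $[k]!=[1]\cdots[k]$, with $0^0=1$. The $q$-Hermite polynomials are defined by $H_0=1$, $H_1=x$ and $xH_k=H_{k+1}+[k]H_{k-1}$. For $q<1$ put
\begin{equation}\label{e:E}
E_q(x)=\prod_{j\ge0}\frac1{1-(1-q)q^j\theta x+(1-q)q^{2j}\theta^2},
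\end{equation}
and put $E_1(x)=e^{\theta x-\theta^2/2}$.

\begin{proposition}\label{p:q}
Consider layered block models with $d\to\infty$, $\lambda\sqrt d\to\theta\in(0,\infty)$, and a quasirandom pattern of density $q$. Fix $K$, and let $\psi$ maximize $\R(\psi(\sqrt d\,P))$ among polynomials of degree at most $K$. As $d\to\infty$ and $\epsilon\to0$, a scalar multiple of $\psi$ converges to
\[
\sum_{k=0}^K\frac{\theta^k}{[k]!}H_k(x),
\]
which is the Taylor polynomial of order $K$, in $\theta$, of $E_q(x)$.
\end{proposition}

The proof rests on a moment computation, carried out in Appendix~A. Let $\nu$ be the probability measure whose monic orthogonal polynomials satisfy
\begin{equation}\label{e:jacobi}
xQ_k=Q_{k+1}+\theta q^kQ_k+[k]Q_{k-1},
\end{equation}
and let $\mu$ be the same measure for $\theta=0$. The $H_k$ are orthogonal for $\mu$, with squared norms $[k]!$.

\begin{lemma}[Moments]\label{l:mom}
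Under the assumptions of Proposition~\ref{p:q}, for each fixed polynomial $\psi$ and $f=\psi(\sqrt d\,P)$,
\[
\|f\|^2\to\int\psi^2d\mu,\qquad \langle f,\phi\rangle\to\int\psi\,d\nu,\qquad \langle ff^*,\phi\rangle\to\int\psi^2d\nu.
\]
Moreover $\int H_k\,d\nu=\theta^k$ for all $k$.
\end{lemma}

\begin{proof}[Proof (of Proposition~\ref{p:q})]
Write $\psi$ in the basis $H_0,\dots,H_K$. The denominator of \eqref{e:R} is a quadratic form in the coefficients, and its numerator is $\kappa$ times the square of a linear form. Up to scale, the maximizer is the inverse matrix of the quadratic form applied to the vector of the linear form. By Lemma~\ref{l:mom}, the matrix converges to the diagonal matrix with entries $[k]!$, and the vector converges to $(\theta^k)_k$. The last assertion is the generating function $\sum_k\theta^kH_k(x)/[k]!=E_q(x)$ of the continuous $q$-Hermite polynomials \cite[\S14.26]{kls}. Its cases $q=0$ and $q=1$ are those of the Chebyshev and Hermite polynomials.
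\end{proof}

When $(1-q)\theta^2<1$, these polynomials converge to $E_q$ in $L^2(\mu)$ as $K\to\infty$. With $x=\sqrt d\,P$, the $j$th factor of \eqref{e:E} is a multiple of the PageRank operator $(I-\alpha_jP)^{-1}$, where
\[
\alpha_j=\frac{(1-q)q^j\theta\sqrt d}{1+(1-q)q^{2j}\theta^2}
\]
may again exceed $1$. The optimal filter thus applies PageRank repeatedly, with dampings that eventually shrink by a factor of about $q$ each time. At $q=0$ there is a single application. As $q\to1$ the product turns into the heat kernel with $t=\theta\sqrt d$.

\section{Resolution Limits}

We now ask how strong the communities must be for these scores to work. In the translation model a single seed is used. We measure a ranking by its AUC, the fraction of pairs of a member and a non-member of the seed's block in which the member is ranked higher, with ties counted as one half. Let
\[
\mathrm{cap}(\lambda)=\tfrac{1+\lambda}2\ln(1+\lambda)+\tfrac{1-\lambda}2\ln(1-\lambda).
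\]

\begin{proposition}\label{p:cap}
In the translation block model with $C=2$, let $\pin=(1+\lambda)c\ln n/n$ and $\pout=(1-\lambda)c\ln n/n$, with $c>0$ and $0<\lambda<1$ fixed and $n\to\infty$.

(a) If $c\cdot\mathrm{cap}(\lambda)<1$, the AUC of any ranking rule tends to $1/2$ in probability.

(b) If $c\cdot\mathrm{cap}(\lambda)>1$, then with probability tending to $1$ the heat kernel of Proposition~\ref{p:post} ranks every member of the seed's block above every other node.

(c) If $c\cdot\mathrm{cap}(\lambda)>1$, the AUC of personalized PageRank tends to $1/2$ in probability, for every deterministic sequence of dampings $\alpha_n\in(0,1)$.
\end{proposition}

The proof is in Appendix~B. Given Proposition~\ref{p:post}, parts (a) and (b) are the usual random coding argument. Part (c) holds because the PageRank order is decided by the first few routes from the seed to a node, and these carry almost no information about its block.

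For layered models we ask whether the correlation stays bounded away from zero as the seeds become sparse. Let
\[
Z(p)=\sum_J(-p)^{|J|},
\]
where $J$ runs over the sets of pairwise commuting layers, including the empty set, and let $p_*$ be the least positive root of $Z$. This number is Shearer's threshold for the Lov\'asz local lemma on the graph of overlapping layers \cite{shearer}.

\begin{proposition}\label{p:shearer}
Fix any layered block model. If $\lambda^2/(1+\lambda^2)<p_*$, then $\sum_g\lambda^{2|g|}<\infty$ and $\Rlin_\infty=O(\epsilon)$. If $\lambda^2/(1+\lambda^2)>p_*$, then $\inf_{\epsilon>0}\Rlin_\infty>0$.
\end{proposition}

\begin{proof}
Let $c_k$ be the number of elements of length $k$, and let $M_k=c_k\lambda^{2k}$. The growth series of $\Gamma$ is \cite[Ch.~17]{davis}
\begin{equation}\label{e:growth}
\sum_kc_kz^k=1\big/Z\big(z/(1+z)\big).
\end{equation}
By Pringsheim's theorem its radius of convergence is $p_*/(1-p_*)$. This includes the case of finite $\Gamma$, where $p_*=1$. The first claim follows, since $\R(f)\le\kappa\|\phi\|^2$.

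For the second claim we count the seeds at distance $k$, taking $f$ to be the indicator of $\{|g|=k\}$. Given two elements $g,g'$ of length $k$, cancel letters in $g'g^{-1}$ one pair at a time, as in Tits' description. We obtain $g=uy$ and $g'=u'y$ with $|y|=j$, $|u|=|u'|=k-j$ and $|g'g^{-1}|=2(k-j)$, for some $j$. Hence $\langle ff^*,\phi\rangle\le\sum_jc_jc_{k-j}^2\lambda^{2(k-j)}$, and \eqref{e:R} gives
\begin{equation}\label{e:sphere}
\frac1{\R(f)}\le\frac1{\kappa M_k}+\sum_{j=0}^k\frac{M_jM_{k-j}^2}{M_k^2}.
\end{equation}

The series $\sum_kM_kz^k$ has radius of convergence $1/\rho<1$. Since $M_{j+k}\le M_jM_k$, we have $M_k\ge\rho^k$. Suppose that the pole at $1/\rho$ is simple. The coefficients are nonnegative, so all other poles on that circle are simple too, and $M_k\le B\rho^k$ for some $B$. The right side of \eqref{e:sphere} is then at most
\[
\frac1{\kappa\rho^k}+\frac{B^3\rho}{\rho-1},
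\]
and letting $k\to\infty$ gives a bound that does not depend on $\epsilon$.

To make the pole simple, use only a minimal set $L$ of layers whose polynomial $Z_L$ has a root in $(0,\lambda^2/(1+\lambda^2))$. Lengths in the subgroup generated by $L$ agree with lengths in $\Gamma$. We have $Z_L'=-\sum_{i\in L}Z_{L_i}$, where $L_i$ consists of the other layers of $L$ that commute with $i$. By minimality each $Z_{L_i}$ is positive at the least positive root of $Z_L$, so that root is simple.
\end{proof}

When no layers commute, $p_*=1/d$ and we recover the Kesten--Stigum threshold $(d-1)\lambda^2=1$ \cite{ks}. Our last result compares this limit with that of landing probabilities, in the setting of Proposition~\ref{p:q}. Say that a class of scores \emph{succeeds} if $\lim_{\epsilon\to0}\sup_K\liminf_{d}\R_K>0$, and that it \emph{fails} if $\lim_{\epsilon\to0}\sup_K\limsup_{d}\R_K=0$. Let $z_q$ be the least positive zero of
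\[
D_q(z)=\sum_{k\ge0}q^{\binom k2}\frac{(-z)^k}{k!},
\]
so that $z_0=1$, and set $z_1=\infty$.

\begin{proposition}\label{p:gap}
Consider layered block models with $d\to\infty$, $\lambda\sqrt d\to\theta\in(0,\infty)$, and a quasirandom pattern of density $q$.

(a) Weighted landing probabilities fail if $(1-q)\theta^2<1$. They succeed if $(1-q)\theta^2>1$, with limiting squared correlation $1-\int E_q\,d\mu$.

(b) Local linear scores fail if $\theta^2<z_q$ and succeed if $\theta^2>z_q$.

(c) If $0<q<1$, then $z_q<1/(1-q)$.
\end{proposition}

\begin{proof}
(a) After rescaling, \eqref{e:jacobi} is the recurrence of the continuous big $q$-Hermite polynomials with parameter $\theta\sqrt{1-q}$. Their orthogonality measure is known \cite[\S14.18]{kls}, the case $q=0$ being its limit. For $q<1$ it is $\nu=E_q\mu+\nu_0$, where $\mu$ is supported on $|x|\le2/\sqrt{1-q}$ and $\nu_0$ consists of one atom of positive mass at each point
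\[
q^j\theta+\frac1{(1-q)q^j\theta}\qquad\text{with }j\ge0\text{ and }(1-q)q^{2j}\theta^2>1.
\]
These points lie outside the support of $\mu$. For $q=1$ we have $\mu=N(0,1)$ and $\nu=N(\theta,1)=E_1\mu$, so $\nu_0=0$.

In all cases the polynomials are dense in $L^2(\mu+\kappa\nu)$. Lemma~\ref{l:mom} and the Cauchy--Schwarz inequality therefore give
\[
\sup_K\lim_d\Rwalk_K=\sup_\psi\frac{\kappa(\int\psi\,d\nu)^2}{\int\psi^2\,d(\mu+\kappa\nu)}=\nu_0(\mathbb R)+\int\frac{\kappa E_q^2}{1+\kappa E_q}\,d\mu,
\]
the extremal function being $d\nu/d(\mu+\kappa\nu)$. The last integrand is at most $E_q$, so the integral vanishes as $\kappa\to0$. What remains is $\nu_0(\mathbb R)=1-\int E_q\,d\mu$.

(c) Differentiating the series gives $D_q'(z)=-D_q(qz)$. Put $z=1/(1-q)$ and suppose that $D_q>0$ on $[0,z)$. Then $D_q''(y)=qD_q(q^2y)>0$ on $[0,z]$, and strict convexity gives
\[
D_q(qz)>D_q(z)+(qz-z)D_q'(z)=D_q(z)+D_q(qz).
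\]
So $D_q(z)<0$, contradicting continuity.

(b) By quasirandomness there are $(q^{\binom k2}+o(1))d^k/k!$ sets of $k$ pairwise commuting layers. It follows from \eqref{e:growth} that each $M_k$ converges to the coefficient $\bar M_k$ of $z^k$ in $1/D_q(\theta^2z)$. This series has radius of convergence $z_q/\theta^2$, again by Pringsheim's theorem. If $\theta^2<z_q$, then $\limsup_d\Rlin_K\le\kappa\sum_k\bar M_k$ for all $K$, and the sum is finite. If $\theta^2>z_q$, the pole is simple because $D_q'(z_q)=-D_q(qz_q)<0$. Let $d\to\infty$ in \eqref{e:sphere}, and bound its right side as before, with $\bar M_k$ in place of $M_k$.
\end{proof}

For every intermediate $q$ there is thus a range of signal strengths in which counting the seeds at a suitable distance succeeds, while every weighting of a bounded number of landing probabilities fails. The proof of Lemma~\ref{l:mom} suggests why. Nodes at the same distance are reached by different numbers of walks, and one weight per step cannot correct for all of them.

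\section{Discussion}

Edge probabilities alone do not determine how landing probabilities should be weighted. With the blocks and edge probabilities of a stochastic block model, tying parallel edges together makes the heat kernel the exact Bayes ranking. Within the layered models, and for sparse seeds below the resolution limit, PageRank and the heat kernel are the only weightings that are ever optimal among local linear scores.

Both families are idealized. Their squares come from exact symmetries, and their communities are defined by linear or parity constraints. Our results on layered models concern linear scores only, and nonlinear algorithms that exploit the symmetries may do better. Proposition~\ref{p:gap} lets the degree grow before the number of steps, and we have not treated the thresholds themselves.

Several questions remain. Does the density of squares in a real network predict which of the two classical scores performs better, and do the filters $E_q$ improve on both? What happens when the edges of the translation model are also deleted independently? Can a single seed reach the limit $(1-q)d\lambda^2=1$ if the walk length grows with the graph?

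\appendix

\section{Proofs for Layered Block Models}

\subsection{Proof of Lemma~\ref{l:local}}

Apply the letters of a shortest word for $g$ to $v$ one at a time, revealing matched pairs only when they are needed. We claim that, with probability $1-o(1)$, each step starts from a tuple whose partner in that layer has not been revealed, and writes into each attribute of the layer a value that the attribute has not held before.

Suppose that this has been so up to a step with letter $g_i$. If $g_i$ has not been used, no pair of layer $i$ has been revealed. Otherwise, since the word is shortest, a different layer overlapping $i$ has been used after the last use of $g_i$. Some attribute in $I_i$ then holds a value written after that use. No revealed pair of layer $i$ has this value in that attribute, so the current tuple is again unrevealed.

Only boundedly many pairs have been revealed. By symmetry, the partner of the current tuple has the opposite sign with conditional probability $(1-\lambda)/2+o(1)$, and given its sign it is uniform among the other unrevealed tuples of that sign. It repeats an earlier value of some attribute with probability $O(1/N)$. This proves the claim, and in particular $T_gv\ne v$ with probability $1-o(1)$. It also shows that the $|g|$ changes of sign are asymptotically independent, each with mean $\lambda$. \qed

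\subsection{Proof of Lemma~\ref{l:mom}}

Let $X=\sqrt d\,P$. Since $f^*=f$ and $\|f\|^2=\langle f^2,1_{\{1\}}\rangle$, it is enough to find the limit of
\[
\langle X^k,\phi\rangle=d^{-k/2}\sum_{i_1,\dots,i_k}\lambda^{|g_{i_1}\cdots g_{i_k}|},
\]
allowing also $\lambda=\theta=0$, for which $\phi=1_{\{1\}}$.

Group the words by the partition $\pi$ of $\{1,\dots,k\}$ that records which letters are equal. Suppose that $\pi$ has $b$ classes, of which $a=a(\pi)$ are singletons. The relations of $\Gamma$ preserve the parity of the number of occurrences of each letter, so each of these words has length at least $a$ in $\Gamma$. Together they contribute $O(d^{b-(k+a)/2})$. This vanishes unless all the other classes are pairs, and in that case the words of length greater than $a$ contribute $o(1)$.

For such a partition, the length equals $a$ if and only if
\begin{itemize}
\item[(i)] the letters of any two crossing pairs commute, and
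\item[(ii)] the letter of each pair commutes with every singleton between its two positions.
\end{itemize}
If these conditions hold, we can cancel a pair that has no pair nested inside it, and repeat. Conversely, if the length is $a$, a shortest word uses each singleton letter once and no other letter. For overlapping layers $i\ne j$, deleting all other generators is a homomorphism onto the infinite dihedral group. There $g_ig_jg_ig_j\ne1$ and $g_ig_jg_i\ne g_j$, which rules out a violation of (i) or (ii).

Let $e(\pi)$ be the number of conditions in (i) and (ii). Each concerns a different pair of classes, so quasirandomness gives
\begin{equation}\label{e:part}
\langle X^k,\phi\rangle\to\sum_\pi\theta^{a(\pi)}q^{e(\pi)},
\end{equation}
summed over the partitions into pairs and singletons.

Read such a partition from left to right. When $j$ pairs are open, the next position may open a pair, with weight $1$, or be a singleton, with weight $\theta q^j$. It may also close an open pair, with a factor $q$ for each pair opened later and still open, for a total weight $[j]$. These are the coefficients in \eqref{e:jacobi}. The sum in \eqref{e:part} is therefore the coefficient of $Q_0$ in $x^k$, which is $\int x^kd\nu$. The case $\theta=0$ gives the moments of $\mu$.

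Finally, read the partition again, treating each singleton as a pair that is never closed. The recurrence for $H_j$ gives $x^k=\sum_\pi q^{e(\pi)}H_{a(\pi)}(x)$. By \eqref{e:part}, the linear functional that sends $H_j$ to $\theta^j$ agrees with integration against $\nu$ on every power of $x$. \qed

\section{Proof of Proposition~\ref{p:cap}}

Take $s=0$, and let $\chi$ be the character that equals $1$ on the seed's block and $-1$ elsewhere. The degree is independent of $\chi$ and is $(c+o(1))\ln n$ with probability $1-o(1)$. Condition on such a value $d$, and list the open vectors $u_1,\dots,u_d$ in random order. Given $\chi$, their law is within total variation distance $o(1)$ of that of independent vectors with distribution $(1+\lambda\chi(u))/n$. Indeed, such vectors are distinct and nonzero with probability $1-O(d^2/n)$, and the odds of a line being open differ from its probability by a factor $1+O(\ln n/n)$. We work with the independent vectors.

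\subsection{Parts (a) and (b)}

The posterior probability $\pi(\chi')$ of a nontrivial character is proportional to $L(\chi')=\prod_i(1+\lambda\chi'(u_i))$. The weights $e^{\beta\ell_U}$ in Proposition~\ref{p:post} are proportional to these up to uniform factors $1+o(1)$. By the law of large numbers, $L(\chi)=n^{c\cdot\mathrm{cap}(\lambda)+o(1)}$ in probability.

For (b), every other nontrivial character has $\E L(\chi')=1$. By Markov's inequality these add up to at most $n^{1+o(1)}$, so $\pi(\chi)\to1$ in probability. With probability tending to $1$, the membership probability in Proposition~\ref{p:post} then exceeds $1/2$ exactly on the seed's block.

For (a), the average $\bar L$ of $L$ over the nontrivial characters is the density of $(u_1,\dots,u_d)$ with respect to the uniform law. Hence $\Pr(\bar L\le\eta)\le\eta$ for every $\eta>0$, and $\pi(\chi)=L(\chi)/((n-1)\bar L)\to0$ in probability. Let $nR(v)$ be the rank of $v$, counted from the bottom and averaged over ties. The AUC equals $\frac12+2\hat R(\chi)$, where $\hat R(\chi)=\frac1n\sum_vR(v)\chi(v)$. By the Cauchy--Schwarz inequality and Parseval's identity,
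\[
\E|\hat R(\chi)|=\E\sum_{\chi'}\pi(\chi')|\hat R(\chi')|\le\Big(\E\sum_{\chi'}\pi(\chi')^2\Big)^{1/2}=\big(\E\,\pi(\chi)\big)^{1/2}\to0.
\]

\subsection{Part (c)}

We use only that $c\ln2>1$, which holds because $\mathrm{cap}(\lambda)<\ln2$. Fix $\chi$. For $x\in\F_2^d$ let $|x|$ be its Hamming weight and let $\Phi(x)=\sum_ix_iu_i$. In coordinates where $\chi$ reads the last bit, the other bits of each $u_i$ are uniform and independent of the last. So for linearly independent $x_1,\dots,x_\ell$ and any nodes $v_1,\dots,v_\ell$,
\begin{equation}\label{e:hit}
\Pr\big(\Phi(x_i)=v_i\text{ for all }i\big)=n^{-\ell}\Big(1+\sum_{\emptyset\ne J\subseteq[\ell]}\pm\lambda^{|\sum_{i\in J}x_i|}\Big)\le(2/n)^\ell.
\end{equation}
Let $X_j(v)$ count the vectors $x$ of weight $j$ with $\Phi(x)=v$. Put $b_j=\binom dj/n$, and let $j_*$ be the least $j$ with $b_j\ge1$. Then $j_*/d\to\delta$ for some $\delta\in(0,1/2)$. Passing to a subsequence, we may assume that $b_{j_*+i}$ converges for every integer $i$. The limits are positive and grow geometrically in $i$.

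\paragraph{The first routes.}
We claim that for fixed $B$ and any four distinct nodes, the counts $X_{j_*+i}$ at these nodes, for $|i|\le B$, converge jointly to independent Poisson variables with means $\lim b_{j_*+i}$. The limit does not depend on the blocks of the nodes.

A joint factorial moment is a sum, over tuples of distinct vectors with prescribed weights $j_1,\dots,j_\ell$, of the probability that they hit prescribed nodes. The sum of $k$ independent uniform vectors of weight $(\delta+o(1))d$ has weight $(\frac12-\frac12(1-2\delta)^k+o(1))d$ in probability. For $k\ge2$ this exceeds $\delta d$ by a positive multiple of $d$. Almost all tuples are therefore linearly independent, with every nonempty sum of large weight, and by \eqref{e:hit} the independent tuples contribute $\prod_ib_{j_i}+o(1)$. In a dependent tuple of rank $\ell'$, some member is the sum of at least two members of a basis. There are only $o(n^{\ell'})$ such tuples, and they contribute $o(1)$ by \eqref{e:hit}. This proves the claim. Since the counts are integers, the convergence holds in total variation.

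\paragraph{The remaining routes.}
Fix $0<B_0<B$ and put $j_0=j_*+B_0$. The walk on $G$ is the image under $\Phi$ of the simple random walk $W_k$ on $\F_2^d$. Hence
\[
\sum_{k\le d^3}\alpha^kr_k^v=\sum_jf_jX_j(v),\qquad f_j=\frac1{nb_j}\sum_{k\le d^3}\alpha^k\Pr(|W_k|=j).
\]
Let $\tau$ be the first time at which $|W_k|=j_0$, and let $\omega=\E[\alpha^\tau;\tau\le d^3]\ge(\alpha/2)^{j_0}$. Then $f_{j_0}\ge\omega/(nb_{j_0})$.

With probability $1-o(1)$ no nontrivial character is constant on $u_1,\dots,u_d$, because $n2^{-d}\to0$. All nontrivial eigenvalues of $P$ then have modulus at most $1-2/d$. The steps $k>d^3$ thus add to each score a common constant and an error of at most $\alpha^{d^3}de^{-2d^2}=o(f_{j_0})$.

For $j>j_0$, the strong Markov property gives $f_j\le\omega Y_j/(nb_j)$, where $Y_j\le d^3$ is the expected number of visits to weight $j$ in $d^3$ steps from weight $j_0$. Fix $\delta'\in(\delta,1/2)$. At linear distance from $d/2$, the weight has a drift towards $d/2$ that is bounded away from zero. The gambler's ruin estimates give $Y_j=O(1)$ for $j\le\delta'd$ and $Y_j\le e^{-\Omega(d)}$ for $j\ge(1-\delta')d$.

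Let $v$ be a uniformly random node. Then $\E X_j(v)=b_j$, and \eqref{e:hit}, applied to the sum of two vectors, gives
\[
\mathrm{Var}\,X_j(v)\le b_j+b_j^2\,\E\lambda^{|x+x'|}
\]
for independent uniform $x,x'$ of weight $j$. When $b_j\ge1$ the last expectation is $e^{-\Omega(d)}$, since a Hamming ball whose radius is a small multiple of $d$ contains at most $\sqrt n$ points. We use this bound for $j<(1-\delta')d$, noting that $b_j\ge e^{\Omega(d)}$ for $\delta'd<j<(1-\delta')d$. For larger $j$ we use $\E|X_j(v)-b_j|\le2b_j$. Altogether,
\[
\frac1{f_{j_0}}\,\E\sum_{j>j_*+B}f_j|X_j(v)-b_j|\le O(b_{j_0})\sum_{j_*+B<j\le\delta'd}b_j^{-1/2}+o(1).
\]
The terms of the last sum decrease geometrically, so the bound vanishes as $n\to\infty$ and then $B\to\infty$. So does $\sum_{j<j_*-B}b_j$,  which bounds the probability that $X_j(v)\ne0$ for some $j<j_*-B$. Conditioning $v$ to lie in a given block at most doubles these bounds. None of the estimates depends on $\alpha$.

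\paragraph{Comparing two nodes.}
Choose independently $v_1,v_3$ from the seed's block and $v_2,v_4$ from the other block, and put $F'(v)=\sum_{|i|\le B}f_{j_*+i}X_{j_*+i}(v)$. Outside an event whose probability vanishes as $n\to\infty$ and then $B\to\infty$, the PageRank score of each of the four nodes is within $f_{j_0}/4$ of $F'$ plus a common constant.

Up to $o(1)$ in total variation, the four values of $F'$ are independent and identically distributed. Given all the other Poisson counts, at most one value of $X_{j_0}(v_1)$ makes $|F'(v_1)-F'(v_2)|<f_{j_0}/2$. This event therefore has probability $O(b_{j_0}^{-1/2})+o(1)$, and the same holds for $v_3,v_4$.

Let $n\to\infty$, then $B\to\infty$, then $B_0\to\infty$. The PageRank comparisons of $v_1$ with $v_2$ and of $v_3$ with $v_4$ become independent fair coin tosses, without ties. The first two moments of the AUC thus tend to $1/2$ and $1/4$. Every subsequence has a further subsequence along which this argument applies, and the proof is complete. \qed

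\end{document}
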